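\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{microtype}
\usepackage{stix}
\usepackage{mathtools}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\newcommand{\defin}[1]{\emph{#1}}
\newcommand{\NP}{\ensuremath{\mathrm{NP}}}
\newcommand{\PSPACE}{\ensuremath{\mathrm{PSPACE}}}
\newcommand{\tank}{\ensuremath{\conictaper}}
\newcommand{\movable}{\ensuremath{\boxdot}}
\newcommand{\goal}{\ensuremath{\oplus}}
\newcommand{\mirror}[3]{\filldraw[fill=gray!60,shift={(#1,#2)},rotate=#3]
  (-.45,-.45)--(.45,-.45)--(-.45,.45)--cycle;}
\tikzset{beamA/.style={red,thick,->},beamB/.style={blue,thick,densely dashed,->}}

\begin{document}

\title{LaserTank is PSPACE-complete,\\ even with two tank positions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{LaserTank is PSPACE-complete}
\institute{}
\maketitle

\begin{abstract}
We prove that \emph{LaserTank} with mirrors and movable blocks is \PSPACE-complete,
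even when the board has a constant number of rows and no solid blocks, and the tank is
confined to two cells. The reduction is from nondeterministic constraint logic.
Two cells is optimal unless $\mathrm{P}=\PSPACE$: for a tank that can neither move nor
turn, the problem is in $\mathrm{P}$.
\end{abstract}

\section{Introduction}

\emph{LaserTank} is a computer puzzle game from 1995, in which a tank uses its laser to
push blocks and mirrors around a grid. Alexandersson and Restadh~\cite{AR} studied the
version where the tank stays in one column and must hit a goal with the laser, the other
pieces being mirrors, movable blocks and solid blocks. This is the version we mean by
LaserTank. They reduced $3$-SAT to it and stated that it is \NP-complete, and we know of no
later work on its complexity. Many related puzzles are \PSPACE-complete, among them
\emph{Sokoban}~\cite{Culberson}, \emph{Rush Hour}~\cite{FlakeBaum}, and the mirror puzzle
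\emph{Reflexion} with movable blocks~\cite{HolzerSchwoon}.

Our main result places LaserTank in this second group.

\begin{theorem}\label{thm:main}
LaserTank is \PSPACE-complete. There is a constant $H$ such that it remains so under all of
the following restrictions at once:
\begin{enumerate}
\item the tank is confined to two cells;
\item the board has at most $H$ rows;
\item apart from the tank and the goal, every piece is a mirror or a movable block.
\end{enumerate}
\end{theorem}

This strengthens the hardness half of \cite[Theorem~1]{AR}, and it shows that the other
half, membership in \NP, is false unless $\NP=\PSPACE$. The argument for membership
in~\cite{AR} checks a solution in time polynomial in its length, but does not bound that
length. There is in fact no polynomial bound.

\begin{proposition}\label{prop:long}
For every $m\geq 1$ there is a solvable puzzle with $18$ rows and $9m+1$ columns whose
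solutions all use at least $3^m$ shots.
\end{proposition}

Restrictions 1 and 3 cannot be tightened, unless $\NP=\PSPACE$.

\begin{proposition}\label{prop:easy}
LaserTank is in $\mathrm{P}$ if the tank is not allowed to move, and also if there are no
mirrors. For each fixed $b$, it is in \NP\ on boards with at most $b$ movable blocks.
\end{proposition}

The case $b=0$ supplies the missing upper bound for the variant of~\cite{AR} with only
mirrors and solid blocks.

We reduce from the nondeterministic constraint logic of Hearn and Demaine~\cite{HD}.
The constant height comes from a theorem of van der Zanden~\cite{vdZ}, who built on work of
Wrochna~\cite{Wrochna} and obtained the analogous result for Rush Hour. We do not compute a
numerical value for $H$. The main difficulty is that a player with two beams cannot aim at a
gadget of their choice, since only the first block on each beam can be pushed. We thread
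both beams through all gadgets. Any block can then be reached by a recursion resembling the
Tower of Hanoi, while an illegal move leaves two blocks shielding each other forever.

\subsection{Short background on constraint logic}

A \defin{constraint graph} is a cubic graph with edge weights $1$ and $2$, in which each
vertex is an \texttt{and}-vertex, with incident weights $1,1,2$, or an \texttt{or}-vertex,
with incident weights $2,2,2$. An orientation is \defin{legal} if the edges directed into
each vertex have total weight at least $2$. Given a legal orientation and a target edge, the
\defin{NCL problem} asks whether the target can be reversed by a sequence of single edge
reversals through legal orientations. A vertex ordering $v_1,\dotsc,v_V$ has
\defin{bandwidth} at most $c$ if $|i-j|\leq c$ for every edge $v_iv_j$.

\begin{theorem}[{\cite[Theorem 10]{vdZ}}]\label{thm:ncl}
There is a constant $c$ such that NCL is \PSPACE-complete on constraint graphs given with an
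ordering of bandwidth at most $c$.
\end{theorem}

The ordering is produced by the reduction in~\cite{vdZ}.

It is convenient to restate NCL in terms of intervals. An \defin{interval puzzle} has
\defin{sites} $1,\dotsc,n$ and a set of \defin{sliders}. A slider is a list
$I_1<\dotsb<I_k$ of disjoint nonempty intervals of sites in increasing order, where
$1\le k\leq 3$. A \defin{state} places each slider on one of its intervals, and is
\defin{legal} if these intervals are pairwise disjoint. A \defin{hop} passes from one legal
state to another by moving a single slider from $I_i$ to $I_{i\pm1}$. We are given a legal
state and a target site $s$, and the puzzle is \defin{solvable} if some sequence of hops
leaves $s$ uncovered.

The following encoding is in the spirit of the sliding token construction in~\cite{HD}.
Give the vertex $v_i$ the sites $5i-4,\dotsc,5i$, which we refer to locally as
$1,\dotsc,5$.
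\begin{itemize}
\item At an \texttt{and}-vertex, the edges of weight $1$ receive the intervals $\{1\}$ and
$\{2\}$, and the edge of weight $2$ receives $\{1,2\}$.
\item At an \texttt{or}-vertex, the three edges $e_1,e_2,e_3$ receive $\{1\}$, $\{2\}$ and
$\{4,5\}$. We also add two \defin{helper} sliders, $(\{1\},\{3\},\{4\})$ and
$(\{2\},\{3\},\{5\})$.
\end{itemize}
Each edge becomes the slider formed by its two intervals. A state \defin{represents} the
orientation in which every edge points away from the vertex where its slider is placed.

\begin{lemma}\label{lem:intervals}
Given an NCL instance, one can choose in polynomial time a legal state and a target site so
that this interval puzzle is solvable if and only if the target edge can be reversed.
\end{lemma}

\begin{proof}
An \texttt{and}-vertex is violated exactly when its heavy edge and one of its light edges
point out, that is, when two of its intervals in use overlap. An \texttt{or}-vertex is
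violated when all three edges point out, which leaves only site $3$ for the two helpers.
So legal states represent legal orientations.

Conversely, represent a legal orientation by its \defin{standard} state, in which the
helpers of each \texttt{or}-vertex are placed as follows.
\[
\begin{array}{c|c|c|c|c}
\text{outgoing edges}\; & \;\text{any subset of }\{e_1,e_2\}\; & \;\{e_3\}\;
 & \;\{e_1,e_3\}\; & \;\{e_2,e_3\}\\ \hline
\text{helper sites} & 4,5 & 1,2 & 3,2 & 1,3
\end{array}
\]
Suppose that at most one edge points out, and another is to be turned out. The helpers can
reach their new standard places beforehand. To make room for $e_3$ when no edge is out, they
go through site $3$ one after the other. To do so when $e_1$ is out, the second helper goes
$5\to3\to2$ and then the first goes $4\to3$. To make room for $e_1$ when $e_3$ is out, the
first goes $1\to3$. The remaining cases are symmetric or need no hops. Thus a legal reversal
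is imitated by preparing the helpers at the new tail, hopping the edge, and running the
preparation backwards at the old tail.

Start from the standard state, and let $s$ be a site covered by the slider of the target
edge. Then $s$ stays covered until that slider first hops, and it is uncovered immediately
afterwards. \qed
\end{proof}

\section{LaserTank}

We use the rules of~\cite{AR}. The \defin{board} is a rectangular grid with $N$ cells. Each
cell is empty or holds one piece: a \defin{mirror} $\lltriangle$, $\lrtriangle$,
$\ultriangle$ or $\urtriangle$, a \defin{movable block} \movable, a \defin{solid block}
$\blacksquare$, the \defin{tank} \tank, or the \defin{goal} \goal. The tank faces right. In
each turn it either steps up or down into an empty cell, or fires. The laser crosses empty
cells and makes a quarter turn at the slanted side of a mirror. The shot ends when the laser
meets anything else or leaves the board. If it ends at a movable block or at a short side of
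a mirror, that piece is pushed one cell in the direction of the laser, provided this cell is
empty. The problem is to decide whether the player can hit the goal.

We write $(x,y)$ for the cell in column $x$ and row $y$, with rows numbered upwards. Our
boards give the tank two positions. The paths of the laser from these positions, ignoring
the blocks that will move, are called the \defin{beams} $A$ and $B$. Throughout, $X$ and $Y$
denote $A$ and $B$ in some order. We need one gadget and a way to connect copies of it.

\medskip
\textbf{The \texttt{room} gadget.}
A room with $k\leq3$ floors occupies columns $1,\dotsc,9k$ and rows $0,\dotsc,7$, see
Figure~\ref{fig:room}. For $1\leq j\leq k$ put
\[
p_j=5j-2,\qquad q_j=9k-4j+2 .
\]
\defin{Floor} $j$ consists of the cells in columns $p_j,\dotsc,q_j$ of row $2j-1$, its
\defin{side} $A$, and of row $2j$, its \defin{side} $B$. Each floor has four
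\defin{strands}, which are pieces of laser path. A strand comes down from above the room,
turns at the mirrors listed below in the given order, and leaves upwards.
\[
\begin{array}{lllll}
A\text{-rail } j:\quad & \lltriangle\,(p_j-2,\,2j-1),\; & \lrtriangle\,(q_j+1,\,2j-1);\\
B\text{-rail } j: & \lrtriangle\,(q_j+2,\,2j), & \lltriangle\,(p_j-1,\,2j);\\
A\text{-lift } j: & \lltriangle\,(p_j,\,0), & \lrtriangle\,(p_j+1,\,0),\\
 & \ultriangle\,(p_j+1,\,2j+1), & \lrtriangle\,(p_j+2,\,2j+1);\\
B\text{-lift } j: & \lltriangle\,(q_j-1,\,0), & \lrtriangle\,(q_j,\,0).
\end{array}
\]
The only other piece in the room is one movable block, the \defin{runner}, which stands on
a floor. It is \defin{at rest} when it is in column $5k$.

\begin{figure}[!ht]
\centering
\begin{tikzpicture}[scale=0.41]
\foreach \f in {1,2,3}{
  \fill[yellow!40] (5*\f-2.5,2*\f-1.5) rectangle (29.5-4*\f,2*\f+0.5);}
\draw[gray!40,very thin,shift={(0.5,-0.5)}] (0,0) grid (27,8);
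\foreach \f in {1,2,3}{
  \pgfmathtruncatemacro{\pp}{5*\f-2}
  \pgfmathtruncatemacro{\qq}{29-4*\f}
  \pgfmathtruncatemacro{\yy}{2*\f}
  \mirror{\pp-2}{\yy-1}{0}\mirror{\qq+1}{\yy-1}{90}
  \mirror{\qq+2}{\yy}{90}\mirror{\pp-1}{\yy}{0}
  \mirror{\pp}{0}{0}\mirror{\pp+1}{0}{90}
  \mirror{\pp+1}{\yy+1}{270}\mirror{\pp+2}{\yy+1}{90}
  \mirror{\qq-1}{0}{0}\mirror{\qq}{0}{90}
  \draw[beamA] (\pp-2,8.3)--(\pp-2,\yy-1)--(\qq+1,\yy-1)--(\qq+1,8.3);
  \draw[beamB] (\qq+2,8.3)--(\qq+2,\yy)--(\pp-1,\yy)--(\pp-1,8.3);
  \draw[beamA] (\pp,8.3)--(\pp,0)--(\pp+1,0)--(\pp+1,\yy+1)--(\pp+2,\yy+1)--(\pp+2,8.3);
  \draw[beamB] (\qq-1,8.3)--(\qq-1,0)--(\qq,0)--(\qq,8.3);}
\node[fill=white,inner sep=0pt] at (15,1) {\movable};
\foreach \x in {1,3,8,13,15,17,21,25,27}{\node at (\x,-1.1) {\scriptsize\x};}
\foreach \y in {0,...,7}{\node at (-0.1,\y) {\scriptsize\y};}
\end{tikzpicture}
\caption{The room with three floors (shaded), with the runner at rest on side $A$ of
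floor~$1$. The $A$-strands are solid and the $B$-strands are dashed.}\label{fig:room}
\end{figure}

The strands of floor $j$ use the columns $p_j-2,\dotsc,p_j+2$ and $q_j-1,\dotsc,q_j+2$, so
every column of the room carries exactly one vertical segment. Horizontal segments in a
common row are disjoint. Every mirror is an endpoint of one segment of each kind, so no
strand meets a mirror other than its own. From the coordinates we also read off that
\begin{quote}
($*$)\quad a cell on side $X$ of floor $i$ lies on $X$-rail $i$. It also lies on $A$-lift
$j$ if $j\geq i$ and its column is $p_j$ or $p_j+1$, and on $B$-lift $j$ if $j\geq i$ and its
column is $q_j-1$ or $q_j$. It lies on no other strand.
\end{quote}
Since $p_k+1=5k-1$ and $q_k-1=5k+1$, a runner at rest lies on its rail only.

\medskip
\textbf{The wiring.}
Place some rooms side by side, starting in column $1$. Coordinates inside a room remain
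relative to that room. Choose a linear order of all $A$-strands and a linear order of all
$B$-strands. A \defin{link} is a pair of consecutive strands in one of these orders. It
\defin{covers} the columns from the exit of the first strand to the entrance of the second,
inclusive. Suppose that no column is covered by more than $W$ links.

We connect the strands by ordinary channel routing. Treating the links greedily in order of
their left ends, assign them to the rows $10,\dotsc,W+9$ so that links in the same row cover
disjoint sets of columns. Each link gets two mirrors in its row, which turn the laser from
the exit column along the row and then down the entrance column. Add two top rows, $W+10$
for $B$ and $W+11$ for $A$, each with a mirror $\urtriangle$ above the entrance of the first
strand of its beam. Fill column $0$ with movable blocks, except for its top two cells, and
put the tank in one of these. Put the goal in row $8$, above the exit of the last
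$A$-strand. Above the exit of the last $B$-strand put movable blocks in rows $8$ and $9$,
which absorb a shot without moving. Figure~\ref{fig:wiring} shows the result in a small case.

\begin{figure}[!ht]
\centering
\begin{tikzpicture}[scale=0.38]
\foreach \off in {0,9}{\fill[yellow!40] (\off+2.5,0.5) rectangle (\off+7.5,2.5);}
\draw[gray!40,very thin,shift={(-0.5,-0.5)}] (0,0) grid (19,15);
\foreach \off in {0,9}{
  \mirror{\off+1}{1}{0}\mirror{\off+8}{1}{90}\mirror{\off+9}{2}{90}\mirror{\off+2}{2}{0}
  \mirror{\off+3}{0}{0}\mirror{\off+4}{0}{90}\mirror{\off+4}{3}{270}\mirror{\off+5}{3}{90}
  \mirror{\off+6}{0}{0}\mirror{\off+7}{0}{90}}
\foreach \x/\y in {1/14,9/13,8/11,10/12,17/12,6/10,18/10,15/11}{\mirror{\x}{\y}{180}}
\foreach \x/\y in {3/11,5/12,12/12,2/10,7/10,11/11}{\mirror{\x}{\y}{270}}
\draw[beamA] (0.5,14)--(1,14)--(1,1)--(8,1)--(8,11)--(3,11)--(3,0)--(4,0)--(4,3)--(5,3)
  --(5,12)--(10,12)--(10,1)--(17,1)--(17,12)--(12,12)--(12,0)--(13,0)--(13,3)--(14,3)
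  --(14,7.5);
\draw[beamB] (0.5,13)--(9,13)--(9,2)--(2,2)--(2,10)--(6,10)--(6,0)--(7,0)--(7,10)
  --(18,10)--(18,2)--(11,2)--(11,11)--(15,11)--(15,0)--(16,0)--(16,7.5);
\foreach \y in {0,...,12}{\node at (0,\y) {\movable};}
\foreach \x/\y in {5/1,14/1,16/8,16/9}{\node[fill=white,inner sep=0pt] at (\x,\y) {\movable};}
\node at (0,14) {\tank};
\node at (14,8) {\goal};
\node at (-1.2,14) {$A$};
\node at (-1.2,13) {$B$};
\end{tikzpicture}
\caption{Two rooms with one floor each, wired with $W=3$. Each beam visits its rail and its
lift in the left room, and then those in the right room.}\label{fig:wiring}
\end{figure}

The board has $W+12$ rows. It is still true that each column carries at most one vertical
segment and that horizontal segments in a row are disjoint. Hence beam $X$ runs through the
$X$-strands in the chosen order, and beam $A$ ends at the goal. While all runners are on
floors, a shot hits the first runner on its beam, if there is one, and no other piece moves.
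The player wins exactly by firing $A$ when no runner lies on that beam.

\begin{lemma}\label{lem:room}
Suppose that, in every room and on both beams, rail $i$ precedes lift $j$ whenever
$i\leq j$. Then no runner ever leaves the floors of its room. Consider a runner on side $X$
of floor $i$. When hit by beam $X$, it moves one cell along its row, to the right for $A$
and to the left for $B$, unless it is already at that end of the floor. Beam $Y$ can hit it
only on a $Y$-lift $j$ with $j\geq i$, and the outcome is as follows.
\[
\begin{array}{c|c|l}
\;X\; & \;\text{column}\; & \;\text{new place}\\ \hline
A & q_j & \;\text{side $B$ of floor $i$}\\
A & q_j-1 & \;\text{side $B$ of floor $i-1$ (no move if $i=1$)}\\
B & p_j & \;\text{side $A$ of floor $i$}\\
B & p_j+1 & \;\text{side $A$ of floor $i+1$ (no move if $i=j$)}
\end{array}
\]
\end{lemma}

\begin{proof}
By ($*$) and the assumption on the order, beam $X$ first meets the runner along $X$-rail
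$i$. At the end of the floor the runner is stopped by the second mirror of this rail. The
table lists the four ways in which ($*$) allows beam $Y$ to meet the runner. The laser then
travels up, down, down and up, respectively. The columns in the table belong to all of the
floors $1,\dotsc,j$. So the next cell is the stated floor cell, except in the two cases
without a move, where it holds the mirror at $(q_j-1,0)$ or at $(p_j+1,2j+1)$. \qed
\end{proof}

We call a move in the table a \defin{transfer}. Note that a transfer from floor $i$ to floor
$i'$ uses a lift $j\geq\max(i,i')$.

\begin{example}
Suppose that nothing obstructs the beams in Figure~\ref{fig:room}. Ten shots of $A$ take the
runner to $(25,1)$, and a shot of $B$ transfers it to $(25,2)$. Further shots of $B$ push it
to the left. If we stop at $(14,2)$ and fire $A$, it rises to floor $2$. If we continue to
$(3,2)$ and fire $A$, it returns to the row where it started.
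\end{example}

\subsection{The reduction}

Take an interval puzzle with sites $1,\dotsc,n$ and target $s$. For each slider
$I_1<\dotsb<I_k$ we use a room with $k$ floors. A runner on floor $j$ \defin{holds} the
interval $I_j$, so the runners describe a state. We give the strands \defin{ranks}:
\[
\text{both rails $j$ have rank }\min I_j,\qquad
\text{both lifts $j$ have rank }\max I_j+\tfrac12 .
\]
We add one more room with a single floor, whose runner is called the \defin{key}. Its
$B$-rail and $B$-lift have ranks $s$ and $s+\frac12$, and its $A$-rail and $A$-lift have
ranks $n+1$ and $n+\frac32$. Each beam is wired in order of increasing rank, with ties
broken arbitrarily, so Lemma~\ref{lem:room} applies. All runners start at rest on side $A$,
on the floors given by the initial state.

\begin{lemma}\label{lem:sound}
If the LaserTank puzzle is solvable, then so is the interval puzzle.
\end{lemma}

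\begin{proof}
Call two runners on opposite sides \defin{jammed} if the rail of each precedes every lift
that could transfer the other out of its present row. Neither of them can be the first of
the two to be transferred, since the shot would be stopped earlier. One of them therefore
stays on beam $A$ forever. So a solution never creates a jam. By the choice of ranks, the
following pairs are jammed:
\begin{enumerate}
\item[(a)] two runners on opposite sides holding intersecting intervals $I$ and $J$, because
$\min I\leq\max J$ and $\min J\leq\max I$;
\item[(b)] the key on side $B$ and a runner on side $A$ holding an interval $J\ni s$,
because $s\leq\max J$ and $\min J\leq n$.
\end{enumerate}

Suppose that the state becomes illegal during a solution, and consider the first such time.
A runner has just been transferred to some side $X$, and its new interval $I$ meets the
interval $J$ of another runner. The lift used has rank greater than $\max I\geq\min J$. The
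other runner did not stop the shot, so it is on side $Y$. This is a jam of type (a). Hence
the state is always legal, and by Lemma~\ref{lem:room} it changes only by hops.

The key starts on side $A$, so it is at some time transferred to side $B$, by the lift of
rank $s+\frac12$. A runner holding an interval $J\ni s$ at that time would stop the shot if
it were on side $B$, and would give a jam of type (b) if it were on side $A$. So $s$ is
uncovered at that time. \qed
\end{proof}

For the converse we must be able to clear either beam up to any given runner. By ($*$), a
runner holding $J$ lies only on strands of rank at least $\min J$.

\begin{lemma}\label{lem:gather}
Let $R_1,\dotsc,R_t$ be runners at rest that hold disjoint intervals $J_1<\dotsb<J_t$.
Suppose that all other runners lie only on strands of rank at least $\max J_t+1$. Then, for
either side $X$, the player can bring $R_1,\dotsc,R_t$ to rest on side $X$ without changing
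their floors or moving any other runner.
\end{lemma}

We call this \defin{gathering} $R_1,\dotsc,R_t$ on $X$. Afterwards none of them lies on
beam $Y$.

\begin{proof}
We use induction on $t$, with nothing to do for $t=0$. Wherever $R_t$ stands on its floor,
the induction hypothesis lets us gather $R_1,\dotsc,R_{t-1}$. If $R_t$ is on side $X$, we
perform only the last of the following steps, and otherwise all three.
\begin{enumerate}
\item Gather $R_1,\dotsc,R_{t-1}$ on $X$. Now $R_t$ is the first runner on beam $Y$. Fire
$Y$ until $R_t$ reaches the end of its row. There it lies on the $X$-lift of its own floor,
of rank $\max J_t+\frac12$.
\item Gather $R_1,\dotsc,R_{t-1}$ on $Y$. Now $R_t$ is the first runner on beam $X$. One
shot of $X$ transfers it to the beginning of side $X$ of the same floor, and further shots
of $X$ bring it to rest.
\item Gather $R_1,\dotsc,R_{t-1}$ on $X$. \qed
\end{enumerate}
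\end{proof}

\begin{lemma}\label{lem:complete}
If the interval puzzle is solvable, then so is the LaserTank puzzle.
\end{lemma}

\begin{proof}
We imitate one hop at a time. Between hops all runners are at rest and the key is on side
$A$, where it lies only on a strand of rank $n+1$. Let $R_1,\dotsc,R_m$ be the other
runners, listed in the order of their current intervals. Suppose that $R_t$ must leave floor
$i$ of a room with $k$ floors. Put $X=B$ if it must go to floor $i+1$, and $X=A$ if it must
go to floor $i-1$.

Gather $R_1,\dotsc,R_m$ on $X$, then gather $R_1,\dotsc,R_{t-1}$ on $Y$, and fire $X$ once.
This moves $R_t$ to column $p_k+1$ if $X=B$, and to column $q_k-1$ if $X=A$. Gather
$R_1,\dotsc,R_{t-1}$ on $X$ again. Now the only runners on beam $Y$ are $R_t$ and possibly
the key, which comes later. By Lemma~\ref{lem:room}, one shot of $Y$ transfers $R_t$ to the
required floor, and a second shot brings it to rest.

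We may thus reach a legal state in which $s$ is uncovered. Let $R_1,\dotsc,R_t$ now be the
runners whose intervals lie to the left of $s$. Then $R_{t+1},\dotsc,R_m$ lie only on
strands of rank at least $s+1$, and the key always lies only on strands of rank at least
$s$. So $R_1,\dotsc,R_t$ can be gathered wherever the key is.

Gather $R_1,\dotsc,R_m$ on $B$ and fire $A$ twice, which takes the key to the end of its
row. Gather $R_1,\dotsc,R_t$ on $A$ and fire $B$. This transfers the key to the right end of
side $B$, where it is off beam $A$. Finally gather $R_1,\dotsc,R_t$ on $B$. No runner is
left on beam $A$, and a shot of $A$ hits the goal. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
A position takes $O(N)$ bits, and a turn can be simulated in polynomial time
\cite[Lemma~1]{AR}. Guessing one turn at a time, we see that LaserTank is in
$\mathrm{NPSPACE}$, which equals \PSPACE\ by Savitch's theorem~\cite{Savitch}.

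For hardness, start with an instance as in Theorem~\ref{thm:ncl}.
Lemmas~\ref{lem:intervals}, \ref{lem:sound} and~\ref{lem:complete} turn it in polynomial
time into an equivalent LaserTank puzzle, which satisfies restrictions 1 and 3. It remains
to arrange the rooms so that $W$ is bounded.

Define the \defin{home} of a room to be $i$ for a helper at $v_i$, and $\min(i,j)$ for an
edge $v_iv_j$. Place the rooms from left to right by increasing home, with the room of the
key last. At most $8$ links involve that room, and we now count the others.

Say that a strand \defin{belongs} to $v_i$ if the interval of its floor consists of sites of
$v_i$. Its room then has home between $i-c$ and $i$. Each vertex accounts for at least $3$
and at most $9$ floors, so at most $36$ strands belong to it. Each beam visits the strands
belonging to $v_1$, then those belonging to $v_2$, and so on. Hence a link whose first
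strand belongs to $v_i$ joins rooms with homes between $i-c$ and $i+1$. It can cover a
column of a room with home $h$ only if $h-1\leq i\leq h+c$. We may therefore take
$W=36(c+2)+8$, and the board has $H=36c+92$ rows. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:long}]
Use $m$ rooms with one floor each, for the intervals $\{1\},\dotsc,\{m\}$ from left to
right, and omit the key. A column is covered by at most three links of each beam, so $W=6$
suffices and the board has the stated size. Lemma~\ref{lem:gather} lets us gather the
runners $R_1,\dotsc,R_m$ on $B$, so the puzzle is solvable.

Call a beam \defin{$t$-clear} if none of $R_1,\dotsc,R_t$ lies on it. We claim that going
from a position where $Y$ is $t$-clear to one where $X$ is $t$-clear takes at least $3^t-1$
pushes of $R_1,\dotsc,R_t$. This is trivial for $t=0$. For $t\geq1$, the runner $R_t$ starts
on side $X$ and off beam $Y$, and it ends on side $Y$. So it is first pushed by $X$ and
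later by $Y$, and at each of these shots the beam fired is $(t-1)$-clear. Thus $Y,X,Y,X$ are
$(t-1)$-clear in succession, and by induction there are at least $3(3^{t-1}-1)+2=3^t-1$
pushes. Initially $B$ is $m$-clear, and the winning shot needs $A$ to be $m$-clear. Counting
that shot gives $3^m$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:easy}]
A mirror can be pushed only from its two short sides, hence only in two perpendicular
directions. It never returns to a cell, so any play has fewer than $N^2$ mirror pushes. With
at most $b$ movable blocks, each placement of the mirrors allows at most $N^{b+1}$
positions. A shortest solution repeats no position, so it has $O(N^{b+3})$ turns and serves
as a certificate.

Without mirrors, no shot changes the column of the tank or the order of the pieces in a row.
So the puzzle is solvable exactly when the goal is already the first piece to the right of
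some cell that the tank can reach.

Finally suppose that the tank cannot move, so the player can only fire repeatedly. Consider
the path that the laser would follow if all movable blocks were removed. If some movable
block lies on this path, the shot hits the first such block. That block stays where it is or
advances along the path, and no mirror moves. The same is then true of every later shot, and
the goal is never hit. A shot that changes nothing and misses the goal is likewise repeated
forever. So in a solution every shot but the last pushes a mirror, and it suffices to
simulate $N^2$ shots. \qed
\end{proof}

Hardness on boards of constant height does not depend on limiting the movement of the tank.
To give it a whole column, move it to a new empty column $-2$ and copy the blocks of column
$0$ to column $-1$. Shots from all rows but the top two then have no effect.

The same holds for a tank that can turn and drive in all four directions. Insert an empty
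row $h$ between the two top rows, and add columns $-4,\dotsc,-1$. Move the tank to $(-2,h)$,
with $\ultriangle$ directly above it, $\lltriangle$ directly below it, and two movable blocks
on each side. It cannot leave its cell, its horizontal shots have no effect, and shooting up
or down fires $A$ or $B$. So with turning allowed, the game is \PSPACE-complete even when
the tank never leaves its starting cell.

\end{document}
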